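# Reduction of balanced acceptance criteria with memory to memoryless criteria

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schuur classified the memoryless, cost dependent acceptance criteria that give detailed balance for every symmetric generation matrix. We consider criteria that run any number of walkers, keep any finite memory and need not be reversible. They must see only costs, and must have a positive stationary weight, depending only on costs and memory, that is valid for every symmetric generation matrix. Simulated and parallel tempering are examples.

We classify these criteria and compare them, instance by instance, with those of Schuur. From the worst initial state, no reversible criterion finds an optimum at a higher asymptotic rate than the best memoryless rate $\Lambda$. Without reversibility, the worst-case expected time is at least $1/(32\Lambda)$, provided there is a single walker or the generation matrix is lazy. Under the same conditions we obtain comparisons for sampling. The constants depend neither on the number of walkers nor on the size of the memory. Finally, we treat criteria that see only cost differences.

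## 1 Introduction

The acceptance criterion of simulated annealing looks at two numbers, the current cost and the cost of the candidate. Many later algorithms look at much more. Simulated tempering [11] remembers a temperature. Parallel tempering [7] compares the costs of many walkers. Nonreversible variants [16] also remember a direction or a phase. Can such devices achieve something that no criterion based on the two numbers achieves?

Schuur [14] determined all criteria based on the two numbers that give detailed balance uniformly in the cost function and the symmetric generation matrix. Apart from a symmetric factor, they accept a move from cost $a$ to cost $b$ with probability $\min(1,\phi(b)/\phi(a))$, for some positive function $\phi$. We call this rule the *$\phi$-criterion*. His restriction to two numbers was a modelling assumption. We show that little is lost by it, as long as one keeps his demand for an explicit stationary distribution.

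We admit any number of walkers and any finite memory. We ask only that the criterion be *balanced*: one positive function of the costs and the memory is stationary on all instances. Fix an instance, and let $\Lambda$ be the supremum of the asymptotic rates at which $\phi$-criteria find an optimum from the worst initial state. We prove the following.

(i) No reversible balanced criterion has a rate above $\Lambda$.

(ii) Suppose that a balanced criterion is reversible, or has one walker, or is used with a lazy generation matrix. Then its worst-case expected time $T$ to find an optimum is at least $1/(32\Lambda)$. Moreover, some $\phi$-criterion has worst-case expected time $O(T(\ln|S|+K\ln 2T))$. Here $S$ is the configuration space and $K$ is the number of cost values.

(iii) Under the same conditions, suppose that the chain is irreducible and always contains a walker with a prescribed equilibrium law, independent of the other walkers. Then some $\phi$-criterion that overlaps this law matches its relaxation time up to an absolute constant.

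These statements concern homogeneous chains, and the matching $\phi$ depends on the instance. An example shows that (ii) fails by an exponential factor if balance is dropped, or if all walkers are required to start at one configuration.

Peskun [12] showed that the Metropolis rule is best among reversible memoryless rules with a given stationary distribution. Particular functions $\phi$ were advocated in [2] and [8]. Closest to our subject, Madras and Piccioni [10] compared simulated tempering with Metropolis sampling from a mixture. Zheng [20] showed, under conditions on the temperatures, that rapid mixing of parallel tempering implies rapid mixing of simulated tempering. Woodard, Schmidler and Huber [19] found bottlenecks common to both. These results concern specific algorithms. Ours cover a whole class, and need no overlap between temperatures.

Nonreversible memory can in general give a square root speedup [4, 5]. We find that uniformity in the generation matrix, under the conditions in (ii), removes this gain. A speedup is excluded in [1] under a different hypothesis, namely that the target marginal is preserved however the memory is initialized. Bounds in the opposite direction, on the possible loss from lifting, are given in [6].

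The proof has two ingredients. The first is an inequality of the type of Varadhan's sector condition [17], which we derive from the classification. The second is a minimax argument, related to the duality for fastest mixing chains [3]. It merges the different bottlenecks of different $\phi$-criteria into one function that obstructs them all. A product of copies of this function then obstructs every balanced criterion covered by (ii).

Section 2 sets up the model. Section 3 classifies the balanced criteria and proves the sector inequality. Section 4 proves (i) to (iii). Section 5 deals with criteria that see only cost differences. For one walker we recover the exponential function without assuming detailed balance. For many walkers we give a single criterion whose rate is at least $\Lambda/(128K^3)$ once there are enough walkers.

## 2 Outline of annealing with memory

### 2.1 A mathematical model

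Fix a set $Y\subset\mathbb R$ of possible costs. An *instance* consists of a finite set $S$ with $|S|\ge2$, a symmetric irreducible stochastic generation matrix $G$ on $S$, and a cost function $f:S\to Y$. We put $K=|f(S)|$. The matrix $G$ is *lazy* if $G_{ii}\ge\frac12$ for all $i$.

For $\phi:f(S)\to[0,\infty)$ we write $\phi_i=\phi(f(i))$. For a function $g$ on $S$ with real, complex or vector values, let

$$
D_\phi(g)=\frac12\sum_{i,j}G_{ij}\min(\phi_i,\phi_j)\,|g(i)-g(j)|^2,\qquad \|g\|_\phi^2=\sum_i\phi_i|g(i)|^2. \tag{2.1}
$$

If $\phi>0$, the chain of the $\phi$-criterion is reversible with respect to $(\phi_i)$ and has Dirichlet form $D_\phi$. As a function of $\phi$, the quantity $D_\phi(g)$ is concave and superadditive. The choice $\phi(y)=e^{-y/c}$ gives the Metropolis criterion.

### 2.2 Acceptance criteria

A *criterion with memory* has $m\ge1$ walkers and a finite set $Z$ of memory states. On an instance, its state is $s=(x,z)\in S^m\times Z$. We write $y=(f(x_1),\dots,f(x_m))$. The vector $x^{r,j}$ is $x$ with coordinate $r$ replaced by $j$, and $y^{r,b}$ is defined likewise. The vector $x_{-r}$ is $x$ with coordinate $r$ omitted.

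In one step, walker $r$ is selected with probability $p_r(y,z)$, and a candidate $j$ is generated with probability $G_{x_rj}$. Knowing $y$, $z$, $r$ and $b=f(j)$, the criterion accepts or rejects the candidate and chooses a new memory state $z'$. Formally, it is given by nonnegative functions $A_r,R_r$ with

$$
\sum_{z'}\bigl(A_r(y,b;z,z')+R_r(y,b;z,z')\bigr)=p_r(y,z),\qquad \sum_rp_r(y,z)=1. \tag{2.2}
$$

Each pair $(r,j)$ contributes $G_{x_rj}A_r(y,b;z,z')$ to the transition from $(x,z)$ to $(x^{r,j},z')$. It contributes $G_{x_rj}R_r(y,b;z,z')$ to the transition to $(x,z')$. The resulting transition matrix is denoted by $P$. A change of the memory alone is a step in which the candidate is always rejected.

The criterion is *balanced* if there is a function $W:Y^m\times Z\to(0,\infty)$ such that, on every instance, the measure $W(s)=W(y,z)$ is invariant for $P$.

Every $\phi$-criterion is balanced. So is simulated tempering, with $m=1$ and $W(y,z)=\omega_ze^{-y/c_z}$. In parallel tempering, $z$ is the permutation that assigns temperatures to walkers, and

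$$
W(y,z)=\prod_r e^{-y_r/c_{z(r)}}. \tag{2.3}
$$

Steps that preserve a common $W$ may be mixed with fixed probabilities. They may also be applied in cyclic order, with the position in the cycle stored in $z$. In general $W$ need not be a product or have any relation to Boltzmann weights.

### 2.3 Measures of speed

Fix a balanced criterion and an instance, and scale $W$ to a probability distribution. Inner products, norms, means and variances without a subscript refer to $W$. By invariance,

$$
\mathcal E(u):=\langle u,(I-P)u\rangle=\frac12\sum_{s,s'}W(s)P(s,s')\bigl(u(s')-u(s)\bigr)^2. \tag{2.4}
$$

Let $B$ be a nonempty proper subset of $S$, for example the set of optima. Let $U$ be the set of states with no walker in $B$. Let $Q$ be the restriction of $P$ to $U$, and $\tau$ the exit time from $U$. The *search time* and the *success rate* are

$$
T=\max_s\mathbb E_s\tau,\qquad \lambda=1-\lim_{t\to\infty}\Bigl(\max_s\mathbb P_s(\tau>t)\Bigr)^{1/t}. \tag{2.5}
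$$

Thus $1-\lambda$ is the spectral radius of $Q$. If $P$ is reversible with respect to $W$, then $Q$ is self-adjoint with nonnegative entries, and

$$
\lambda=\min\{\mathcal E(u)/\|u\|^2:\ u\ne0,\ u=0\text{ outside }U\}. \tag{2.6}
$$

For the $\phi$-criterion we write $T(\phi)$ and $\lambda(\phi)$.

Suppose next that $P$ is irreducible. For a function $H$ of mean zero, put

$$
\sigma^2(H)=\langle H,(I-P)^{-1}H\rangle, \tag{2.7}
$$

where the inverse is taken on functions of mean zero. Time averages of $H$ have asymptotic variance $2\sigma^2(H)-\|H\|^2$.

The *relaxation time* $t_{\rm rel}$ is the maximum of $\sigma^2(H)/\|H\|^2$ over the nonzero symmetric functions $H(x_1,\dots,x_m)$ of mean zero. For reversible $P$ it is at most the inverse spectral gap. For a $\phi$-criterion it equals the inverse gap. Because only symmetric functions are used, a criterion is not charged for slow mixing of the labels of its walkers.

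## 3 Uniform balance

Given a criterion and a real function $W$ on $Y^m\times Z$, define

$$
I_r(y,b,z')=\sum_z\Bigl(W(y^{r,b},z)A_r(y^{r,b},y_r;z,z')+W(y,z)R_r(y,b;z,z')\Bigr). \tag{3.1}
$$

This is the weight that arrives at $(y,z')$ because walker $r$ either came from cost $b$ or refused to go there.

**Theorem 3.1** *The following statements are equivalent.*

*(i) On every instance, $W$ is invariant for $P$.*

*(ii) For every $r$, the quantity $I_r(y,b,z')=I_r(y,z')$ does not depend on $b$, and $\sum_rI_r(y,z')=W(y,z')$.*

**Proof** Since $G$ is symmetric, invariance at $(x,z')$ reads

$$
W(y,z')=\sum_r\sum_jG_{x_rj}\,I_r(y,f(j),z'). \tag{3.2}
$$

Hence (ii) implies (i).

Assume (i). By continuity, (3.2) also holds for reducible symmetric stochastic matrices. Take $m+1$ distinct configurations $x_1,\dots,x_m,j$ with costs $y_1,\dots,y_m,b$. The identity matrix gives $W(y,z')=\sum_rI_r(y,y_r,z')$. The permutation matrix that exchanges $x_r$ and $j$ gives the same equation with term $r$ replaced by $I_r(y,b,z')$. Subtracting proves (ii). □

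For $m=|Z|=1$, condition (ii) is detailed balance, and we are back in the setting of [14].

From now on the criterion is balanced. Put

$$
w_r(y)=\sum_zW(y,z)p_r(y,z).
$$

Taking $b=y_r$ in (3.1) and using (2.2), we find

$$
\sum_{z'}I_r(y,z')=w_r(y),\qquad \sum_rw_r(y)=\sum_zW(y,z). \tag{3.3}
$$

We call the criterion *separately balanced* if $I_r(y,z)=W(y,z)p_r(y,z)$ for every $r$. By Theorem 3.1 this is automatic when $m=1$. It also holds when the walker is selected uniformly at random and the update of each walker preserves $W$ on every instance.

Our comparisons require any one of the following three conditions. Each comes with a constant $\kappa$.

- **(R)** $P$ is reversible with respect to $W$. Then $\kappa=1$.
- **(S)** The criterion is separately balanced. Then $\kappa=2$.
- **(L)** $G$ is lazy. Then $\kappa=4$.

For given $r$ and $x_{-r}$, we call the function $b\mapsto w_r(y^{r,b})$ on $f(S)$ a *section* and denote it by $w[r,x_{-r}]$. For a function $\Phi$ on $S^m$, put

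$$
M(\Phi)=\sum_r\sum_{x_{-r}}D_{w[r,x_{-r}]}\bigl(j\mapsto\Phi(x^{r,j})\bigr). \tag{3.4}
$$

We also regard $\Phi$ as a function of $s=(x,z)$. The next lemma bounds the action of $P$ on such functions by the memoryless forms in (3.4).

**Lemma 3.1** *Assume (R), (S) or (L). For all real functions $u$ on $S^m\times Z$ and $\Phi$ on $S^m$,*

$$
\langle u,(I-P)\Phi\rangle^2\le\kappa\,\mathcal E(u)\,M(\Phi). \tag{3.5}
$$

**Proof** Call $\{x,x'\}$ an *edge* if $x'=x^{r,j}$ with $j\ne x_r$. Write $b=f(j)$ and $y'=y^{r,b}$. Then

$$
M(\Phi)=\sum_{\text{edges}}G_{x_rj}\min(w_r(y),w_r(y'))\,(\Phi(x)-\Phi(x'))^2 .
$$

Under (R), the Cauchy–Schwarz inequality bounds the left side of (3.5) by $\mathcal E(u)\mathcal E(\Phi)$. The stationary flow from $x$ to $x'$, summed over memory states, is at most $G_{x_rj}w_r(y)$. It equals the reverse flow, which is at most $G_{x_rj}w_r(y')$. Thus $\mathcal E(\Phi)\le M(\Phi)$, and (3.5) follows.

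For the other two cases we split the stationary flow according to its point of arrival. For each triple $(r,x,j)$, now allowing $j=x_r$, define a measure $J_{r,x,j}$ on pairs of states. For all $z,z'$ it places

- mass $W(y',z)A_r(y',y_r;z,z')$ on $((x^{r,j},z),(x,z'))$, and
- mass $W(y,z)R_r(y,b;z,z')$ on $((x,z),(x,z'))$.

Then $W(s)P(s,s')=\sum_{r,x,j}G_{x_rj}J_{r,x,j}(s,s')$. Put

$$
\alpha(r,x,j)=\sum_{s,s'}J_{r,x,j}(s,s')\,(u(s')-u(s)),\qquad
\delta(r,x,j)=\sum_{s,s'}J_{r,x,j}(s,s')\,(u(s')-u(s))^2 .
$$

By Theorem 3.1, the mass of $J_{r,x,j}$ that arrives at $(x,z')$ is $I_r(y,z')$, whatever $j$ is. Its total mass is therefore $w_r(y)$. Hence

$$
\alpha(r,x,j)^2\le w_r(y)\,\delta(r,x,j),\qquad \sum_{r,x,j}G_{x_rj}\,\delta(r,x,j)=2\mathcal E(u). \tag{3.6}
$$

Only accepted moves change $\Phi$. Therefore

$$
\langle u,(I-P)\Phi\rangle=\sum_{\text{edges}}G_{x_rj}\,N(x,x')\,(\Phi(x)-\Phi(x')), \tag{3.7}
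$$

where $N$ is the antisymmetric function

$$
N(x,x')=\sum_{z,z'}\Bigl(W(y,z)A_r(y,b;z,z')\,u(x,z)-W(y',z)A_r(y',y_r;z,z')\,u(x',z)\Bigr).
$$

We claim that

$$
N(x,x')=\alpha(r,x,j)-\alpha(r,x,x_r). \tag{3.8}
$$

On the right, the terms containing $u(s')$ cancel, because both measures have the same arrival masses. The mass of $J_{r,x,x_r}$ that leaves $(x,z)$ is $W(y,z)p_r(y,z)$. By (2.2), subtracting the rejected mass of $J_{r,x,j}$ from it leaves the first term of $N$. The accepted mass of $J_{r,x,j}$ gives the second term. This proves (3.8).

The summands of (3.7) do not depend on the orientation of the edges. Orient each edge so that $w_r(y)\le w_r(y')$.

Under (S) we have $\alpha(r,x,x_r)=0$. So $N(x,x')^2\le w_r(y)\delta(r,x,j)$. The Cauchy–Schwarz inequality in (3.7), together with (3.6), gives (3.5) with $\kappa=2$.

In general $N(x,x')^2\le 2w_r(y)\bigl(\delta(r,x,j)+\delta(r,x,x_r)\bigr)$, so that

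$$
\langle u,(I-P)\Phi\rangle^2\le 2M(\Phi)\sum_{r,x}\sum_{j\ne x_r}G_{x_rj}\bigl(\delta(r,x,j)+\delta(r,x,x_r)\bigr).
$$

Under (L) we have $\sum_{j\ne x_r}G_{x_rj}\le G_{x_rx_r}$. By (3.6), the double sum is then at most $2\mathcal E(u)$. □

## 4 Reduction to uniform cost dependence

Fix an instance and a balanced criterion. Let $\mathcal C$ be a closed convex cone of nonnegative functions on $f(S)$. We require that it contain all sections and at least one strictly positive function.

One may always take all nonnegative functions. Smaller cones give sharper conclusions. For instance, if all sections are nonincreasing, one may take the nonincreasing functions. Their $\phi$-criteria accept every improvement.

**Lemma 4.1** *Let $V$ be a nonzero linear subspace of $\mathbb R^S$, and put*

$$
\Lambda_V=\sup_{\phi\in\mathcal C,\ \phi>0}\ \min_{v\in V\setminus\{0\}}\frac{D_\phi(v)}{\|v\|_\phi^2}.
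$$

*There is a nonzero function $g:S\to\mathbb R^d$, for some $d$, whose components lie in $V$ and which satisfies*

$$
D_\phi(g)\le\Lambda_V\|g\|_\phi^2\qquad\text{for all }\phi\in\mathcal C. \tag{4.1}
$$

*Furthermore, let $h:S\to\mathbb C$ be a possibly random function with $|h(i)|=|g(i)|$ and $\mathbb E|h(i)-h(j)|^2\le|g(i)-g(j)|^2$ for all $i,j$. Put*

$$
\Phi_h(x)=\prod_rh(x_r),\qquad \Phi_0(x)=\prod_r|g(x_r)|.
$$

*Then*

$$
\mathbb E\,M(\Phi_h)\le\Lambda_V\|\Phi_0\|^2. \tag{4.2}
$$

**Proof** Let $\mathcal C_1$ consist of the members of $\mathcal C$ whose values sum to one. Let $\mathcal X$ be the set of positive semidefinite matrices of trace one with range in $V$. Both sets are compact and convex. Define

$$
\Psi(\phi,X)=\frac12\sum_{i,j}G_{ij}\min(\phi_i,\phi_j)(X_{ii}+X_{jj}-2X_{ij})-\Lambda_V\sum_i\phi_iX_{ii}.
$$

This function is continuous, concave in $\phi$ and linear in $X$. The minimax theorem [15] therefore gives $\min_X\max_\phi\Psi=\max_\phi\min_X\Psi$.

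For strictly positive $\phi\in\mathcal C_1$, matrices of rank one show that $\min_X\Psi(\phi,X)\le0$. Such $\phi$ are dense in $\mathcal C_1$, so this holds on all of $\mathcal C_1$. Hence a single $X$ satisfies $\Psi(\phi,X)\le0$ for every $\phi\in\mathcal C_1$. Write $X=\sum_{k=1}^dv_kv_k^{\mathsf T}$ with $v_k\in V$. Then $g=(v_1,\dots,v_d)$ satisfies (4.1).

Applying (4.1) to each section, and then (3.3), we obtain

$$
\mathbb E\,M(\Phi_h)\le\sum_r\sum_{x_{-r}}D_{w[r,x_{-r}]}(g)\prod_{l\ne r}|g(x_l)|^2
\le\Lambda_V\sum_r\sum_xw_r(y)\,\Phi_0(x)^2=\Lambda_V\|\Phi_0\|^2 .\qquad\square
$$

### 4.1 Finding an optimum

To pass from rates to expected times, we need to control the range of $\phi$.

**Lemma 4.2** *Let $\phi>0$ and $\lambda(\phi)\ge\ell>0$. There is a function $\psi>0$, whose values are ordered like those of $\phi$, such that $\lambda(\psi)\ge\ell/4$ and $\max\psi/\min\psi\le(6/\ell)^{K-1}$.*

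**Proof** Put $\Gamma=6/\ell$. List the cost values in decreasing order of $\phi$. Cut the list wherever the ratio of consecutive values exceeds $\Gamma$. This divides $S$ into blocks $S_1,S_2,\dots$ of decreasing weight. Define $\psi$ by multiplying $\phi$ by a constant on each block, so that the ratio at every cut becomes $\Gamma$. The bound on the range follows.

Let $v$ vanish on $B$, and let $v_k=v1_{S_k}$. Then $\ell\|v_k\|_\phi^2\le D_\phi(v_k)$. The pairs joining $S_k$ to later blocks contribute at most $\|v_k\|_\phi^2/\Gamma$ to $D_\phi(v_k)$. Hence

$$
(\ell-\Gamma^{-1})\|v_k\|_\phi^2\le\frac12\sum_{i,j\in S_k}G_{ij}\min(\phi_i,\phi_j)(v(i)-v(j))^2+\sum_{i\in S_k}\ \sum_{j\in S_1\cup\dots\cup S_{k-1}}G_{ij}\phi_iv(i)^2 .
$$

Only values of $\phi$ on $S_k$ occur here, so the inequality also holds for $\psi$. In the last sum use

$$
\psi_iv(i)^2\le2\psi_i(v(i)-v(j))^2+2\Gamma^{-1}\psi_jv(j)^2 .
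$$

Summing over $k$ gives $(\ell-3/\Gamma)\|v\|_\psi^2\le2D_\psi(v)$. Thus $\lambda(\psi)\ge\ell/4$. □

We come to the main result.

**Theorem 4.1** *Consider a balanced criterion with any number of walkers and any finite memory. Let $\lambda$ and $T$ be its success rate and search time for a target $B$ in a given instance. Put*

$$
\Lambda=\sup\{\lambda(\phi):\ \phi\in\mathcal C,\ \phi>0\}.
$$

*(i) Under (R), we have $\lambda\le\Lambda$.*

*(ii) Under (R), (S) or (L), we have $T\ge1/(8\kappa\Lambda)$.*

*(iii) Under (R), (S) or (L), there is a $\phi$-criterion with*

$$
T(\phi)\le66\,T\,\bigl(\ln|S|+K\ln(198\,T)\bigr).
$$

**Proof** Apply Lemma 4.1 to the space $V$ of functions vanishing on $B$, with $h=|g|$. Here $\Lambda_V=\Lambda$. We obtain a nonzero function $\Phi=\Phi_0$ that vanishes outside $U$ and satisfies

$$
M(\Phi)\le\Lambda\|\Phi\|^2. \tag{4.3}
$$

Under (R), the proof of Lemma 3.1 gave $\mathcal E(\Phi)\le M(\Phi)$. So (i) follows from (2.6).

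For the rest we may assume $T<\infty$. Then $Q$ has spectral radius less than one. Let $Q^*$ be its adjoint. Put $u=(I-Q^*)^{-1}\Phi$ on $U$ and $u=0$ elsewhere. Then

$$
\langle u,(I-P)\Phi\rangle=\|\Phi\|^2,\qquad \mathcal E(u)=\langle\Phi,u\rangle=\sum_{t\ge0}\langle\Phi,Q^t\Phi\rangle .
$$

Lemma 3.1 and (4.3) give

$$
\|\Phi\|^2\le\kappa\Lambda\sum_{t\ge0}\langle\Phi,Q^t\Phi\rangle. \tag{4.4}
$$

Pointwise we have $(Q^t\Phi)^2\le(Q^t1)\,Q^t(\Phi^2)$. Since $W$ is invariant for $P$, it follows that

$$
\|Q^t\Phi\|^2\le\max_s\mathbb P_s(\tau>t)\,\|\Phi\|^2 .
$$

Let $L=\lfloor4T\rfloor$. Markov's inequality gives $\mathbb P_s(\tau>L)\le T/(L+1)\le\frac14$ for all $s$. Hence $\mathbb P_s(\tau>t)\le4^{-\lfloor t/L\rfloor}$. The sum in (4.4) is therefore at most $2L\|\Phi\|^2\le8T\|\Phi\|^2$. This proves (ii).

By (ii), some $\phi$-criterion has rate at least $1/(33T)$. Lemma 4.2 then supplies a function $\phi$ with $\lambda(\phi)\ge\ell:=1/(132T)$ and $\max\phi/\min\phi\le(198T)^{K-1}$. For its chain,

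$$
\mathbb P_i(\tau>t)\le\phi_i^{-1/2}\|1\|_\phi\,(1-\ell)^t\le\rho\,(1-\ell)^t,\qquad \rho^2=|S|(198T)^{K-1}.
$$

Bounding the first $\lceil\ell^{-1}\ln\rho\rceil$ probabilities by one, we get $T(\phi)\le(\ln\rho+2)/\ell$. Since $\ln(198T)>4$, this gives (iii). □

The $\phi$-criteria are themselves reversible and balanced. So, with the full cone, part (i) says that the supremum of the success rate over all reversible balanced criteria equals its supremum over the $\phi$-criteria.

**Example** Let $n\ge2$, and let $B$ consist of one configuration $o$ of cost $0$. Attach two branches to $o$.

- The first is a complete binary tree with $n$ levels of costs $1,\dots,n$. It is joined to $o$ at its root, which has cost $1$.
- The second is a path with costs $1,\dots,n$. It is joined to $o$ at its end of cost $n$.

Put $G_{ij}=\frac16$ for adjacent $i,j$, with the remaining mass on the diagonal. Then $G$ is lazy. Let $g(o)=0$, let $g=1$ on the tree, and let $g=2^{(n-1)/4}$ on the path. With $\eta=2^{(n-1)/2}$, every $\phi$ satisfies

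$$
D_\phi(g)\le\tfrac16\bigl(\phi(1)+\eta\phi(n)\bigr),\qquad \|g\|_\phi^2\ge\eta\phi(1)+\eta^2\phi(n).
$$

Thus $\Lambda\le1/(6\eta)$, and every balanced criterion has $T\ge3\eta/16$.

On the other hand, accepting only improvements leads from the tree to $o$ in expected time at most $6n$. Accepting everything leads from the path to $o$ in expected time at most $3n(n+1)$. A clock that switches between these rules every $6n(n+1)$ steps therefore achieves $T=O(n^2)$. So balance cannot be omitted from Theorem 4.1.

Nor can the maximum in (2.5) be restricted to walkers that start together. Take two independent walkers, selected uniformly at random, with weights $4^{-y}$ and $1$. From any common start, one of them reaches $o$ in expected time $O(n^2)$.

### 4.2 Sampling

Let $\pi$ be a probability distribution on $S$. We say that the criterion *samples $\pi$ with frequency $p>0$* if there are nonnegative measures

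$$
W_r(x,z)=\pi(x_r)\,\rho_r(x_{-r},z),\qquad r=1,\dots,m,
$$

whose sum is at most $W$ and has total mass $p$. For a function $F$ on $S$, the quantity

$$
H_F(s)=\sum_r\frac{W_r(s)}{p\,W(s)}\,F(x_r)
$$

then has mean $\pi(F)$.

Parallel tempering samples its coldest Boltzmann distribution with frequency one. Here $W_r$ is the restriction of $W$ to the event that walker $r$ is the coldest, and $H_F$ is the value of $F$ at that walker.

**Theorem 4.2** *Let a balanced criterion satisfy (R), (S) or (L) on a given instance. Suppose that $P$ is irreducible and that the criterion samples $\pi$ with frequency $p$.*

*(i) For every $t>8\kappa\,t_{\rm rel}/p$ there is a positive $\phi\in\mathcal C$ whose criterion has spectral gap at least $1/t$, and whose stationary distribution $q$ satisfies $\sum_i\pi(i)^2/q(i)\le2t$.*

*(ii) Let $q$ instead be the stationary law of the position of the selected walker. Then $q(i)=\phi_i$ for a positive $\phi\in\mathcal C$. For every $F$ with $\pi(F)=0$,*

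$$
\sigma_\phi^2(\pi F/q)\le\kappa\,\sigma^2(H_F),
$$

*where $\sigma_\phi^2$ denotes (2.7) for the $\phi$-criterion.*

The second bound in (i) limits the cost of reweighting from $q$ to $\pi$. Part (ii) compares the two algorithms in equilibrium, observable by observable.

**Proof** Let $H$ have mean zero, and let $u$ solve $(I-P^*)u=H$. Then $\mathcal E(u)=\sigma^2(H)$. Lemma 3.1 gives, for all real $\Phi$ on $S^m$,

$$
\langle H,\Phi\rangle^2\le\kappa\,\sigma^2(H)\,M(\Phi). \tag{4.5}
$$

For symmetric $\Phi$, take $H$ to be $\Phi$ minus its mean. This yields

$$
\operatorname{Var}(\Phi)\le\kappa\,t_{\rm rel}\,M(\Phi). \tag{4.6}
$$

By adding real and imaginary parts, (4.6) extends to complex symmetric functions.

(i) Apply Lemma 4.1 to $V=\{v:\pi(v)=0\}$. We replace the vector function $g$ by a random scalar function, using the Gaussian kernel in the manner of Schoenberg [13]. Write $g(i)=|g(i)|e_i$ with unit vectors $e_i$. Let $\xi$ be a standard Gaussian vector in $\mathbb R^d$, and put

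$$
h(i)=|g(i)|\exp\bigl(\sqrt{-1}\;\xi\cdot e_i\bigr).
$$

Then $\mathbb E\,h(i)\overline{h(j)}=|g(i)||g(j)|\exp(e_i\cdot e_j-1)$. For $a\in[-1,1]$, convexity gives

$$
a\le e^{a-1}\le\tfrac35+\tfrac25a.
$$

The first inequality shows that $h$ meets the hypothesis of (4.2). The second, together with $\pi(g)=0$, gives $\mathbb E|\pi(h)|^2\le\frac35\pi(|g|)^2$. Therefore

$$
\mathbb E\operatorname{Var}_\pi(h)\ge\tfrac25\,\pi(|g|^2). \tag{4.7}
$$

Put $\bar v=\mathbb E\operatorname{Var}(\Phi_h)$ and $W_0=\sum_rW_r$. We have $W\ge W_0$, and under $W_r$ the coordinate $x_r$ has conditional law $\pi$. Hence

$$
\operatorname{Var}(\Phi_h)\ge\operatorname{Var}_\pi(h)\sum_r\sum_{x_{-r},z}\rho_r(x_{-r},z)\prod_{l\ne r}|g(x_l)|^2 .
$$

By (4.7), it follows that $\sum_sW_0(s)\Phi_0(s)^2\le\frac52\bar v$. Also $\operatorname{Var}(\Phi_0)\le\bar v$, since $\Phi_0=|\Phi_h|$. If $\mu$ is the mean of $\Phi_0$, then

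$$
p\mu^2\le2\sum_sW_0(s)\Phi_0(s)^2+2\sum_sW_0(s)(\Phi_0(s)-\mu)^2\le7\bar v.
$$

Thus $0<\|\Phi_0\|^2\le8\bar v/p$.

The function $\Phi_h$ is symmetric. So (4.6) and (4.2) give $\bar v\le\kappa t_{\rm rel}\Lambda_V\|\Phi_0\|^2$, and therefore $\Lambda_V\ge p/(8\kappa t_{\rm rel})>1/t$. Hence there is a positive $\phi\in\mathcal C$, scaled so that $q(i)=\phi_i$ is a probability distribution, with

$$
\|v-\pi(v)\|_\phi^2\le t\,D_\phi(v)\qquad\text{for all }v\in\mathbb R^S. \tag{4.8}
$$

The left side is at least $\operatorname{Var}_q(v)$, so the gap is at least $1/t$. As a gap is at most $2$, this also shows that $2t\ge1$.

Now take $v=\pi/q$ and put $\chi=\operatorname{Var}_q(v)=\pi(v)-1$. The left side of (4.8) equals $\chi+\chi^2$, while $D_\phi(v)\le2\chi$. So $1+\chi\le2t$, as claimed.

(ii) The function $\phi$ is the sum of the sections $w[r,x_{-r}]$ over all $r$ and $x_{-r}$, and so lies in $\mathcal C$. It is positive, because otherwise a walker at some configuration would never move, contrary to irreducibility.

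For $v\in\mathbb R^S$, put $\Phi(x)=\sum_rv(x_r)$. Superadditivity gives $M(\Phi)\le D_\phi(v)$. In $\langle H_F,\Phi\rangle$ the terms involving two different walkers vanish, since $\pi(F)=0$. What remains is $\pi(Fv)$. By (4.5),

$$
\pi(Fv)^2\le\kappa\,\sigma^2(H_F)\,D_\phi(v).
$$

Let $P_\phi$ be the transition matrix of the $\phi$-criterion, and take $v=(I-P_\phi)^{-1}(\pi F/q)$. Then both $\pi(Fv)$ and $D_\phi(v)$ equal $\sigma_\phi^2(\pi F/q)$, and the assertion follows. □

**Corollary 4.1** *Consider parallel tempering with arbitrary temperatures $c_1>\dots>c_m>0$. At each step it chooses, with fixed positive probabilities, one Metropolis update based on $G$ or one Metropolis exchange of neighbouring temperatures. Let $\gamma$ be its spectral gap, and let $\pi$ be the Boltzmann distribution at $c_m$. For every $t>8/\gamma$ there is a mixture*

$$
\phi(y)=\sum_k\omega_ke^{-y/c_k},\qquad\omega_k\ge0,
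$$

*whose criterion has spectral gap at least $1/t$, and whose stationary distribution $q$ satisfies $\sum_i\pi(i)^2/q(i)\le2t$.*

**Proof** Condition (R) holds, $P$ is irreducible, and $p=1$. By (2.3), all sections lie in the cone generated by the functions $e^{-y/c_k}$. A symmetric function of the walkers is a function of the usual state, in which the configurations are listed by temperature. So $t_{\rm rel}\le1/\gamma$, and Theorem 4.2(i) applies. □

## 5 Uniform cost difference dependence

Now let $Y=\mathbb R$. A criterion is *cost difference dependent* if $A_r$ and $R_r$ are unchanged when one constant is added to all of $y_1,\dots,y_m,b$. For memoryless criteria with detailed balance, Schuur [14] derived the functional equation of the exponential function from this property. With one walker, his conclusion survives both the addition of memory and the removal of detailed balance.

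**Theorem 5.1** *Consider a balanced, cost difference dependent criterion with one walker. Assume that every candidate has a positive acceptance probability in every memory state, and that $W(\cdot,z)$ is measurable for every $z$. Then $Z$ splits into classes that the memory never leaves. On each class,*

$$
W(y,z)=e^{-\beta y}\,\nu(z)
$$

*for some real $\beta$ and some $\nu>0$.*

*Restrict the criterion to one class, and put $\phi(y)=e^{-\beta y}$. For every instance and target we have $T\ge1/(16\lambda(\phi))$. If $P$ is irreducible, then $\sigma_\phi^2(F)\le2\sigma^2(F)$ for every function $F$ on $S$ of mean zero.*

**Proof** Write $A(b-y)$ and $R(b-y)$ for the matrices on $Z$ that define the criterion. Let $\mathcal W$ be the space of all real functions on $\mathbb R\times Z$ that are invariant on every instance. We regard their values $\widetilde W(y)=\widetilde W(y,\cdot)$ as row vectors. By Theorem 3.1, $\widetilde W\in\mathcal W$ if and only if

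$$
\widetilde W(b)A(y-b)=\widetilde W(y)\bigl(I-R(b-y)\bigr)\qquad\text{for all }y,b.
$$

So $\mathcal W$ is invariant under translations. The row sums of $R(b-y)$ are less than one, and hence $\widetilde W$ is determined by $\widetilde W(0)$.

The space $\mathcal W$ is closed under absolute values. Indeed, if $\mu P=\mu$, then $|\mu|P\ge|\mu|$, and both sides have the same total mass.

Let $\mathcal V=\{\widetilde W(0):\widetilde W\in\mathcal W\}$. Dividing coordinatewise by $W(0)$ turns $\mathcal V$ into a space that contains the constants and is closed under absolute values. Such a space contains the indicators of all level sets of its members. It therefore consists of the functions that are constant on the cells of a partition $Z_1,\dots,Z_n$. Thus the vectors $\nu_k=W(0)1_{Z_k}$ form a basis of $\mathcal V$.

The maps $L_y:\widetilde W(0)\mapsto\widetilde W(y)$ are linear bijections of $\mathcal V$. They commute with absolute values and satisfy $L_{y+y'}=L_yL_{y'}$. Each therefore permutes the $n$ rays spanned by the $\nu_k$. Since $L_y=(L_{y/n!})^{n!}$, the permutation is the identity.

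So $L_y\nu_k=\chi_k(y)\nu_k$, where $\chi_k>0$ and $\chi_k(y+y')=\chi_k(y)\chi_k(y')$. We have $W(y)=\sum_k\chi_k(y)\nu_k$. Hence $\chi_k$ is measurable, and so it is an exponential function.

Each term $\chi_k\nu_k$ belongs to $\mathcal W$. A chain cannot leave the support of a nonnegative invariant measure, so the memory never leaves $Z_k$.

On one class, condition (S) holds and the only section is a multiple of $\phi$. Take for $\mathcal C$ the ray through $\phi$. Then apply Theorem 4.1(ii), and Theorem 4.2(ii) with $W_1=W$ and $\pi=q$. □

Thus, for $\beta>0$, such a criterion gains at most a factor two in $\sigma^2$ over the Metropolis criterion at the same temperature.

With several walkers, cost differences carry much more information. In the *crowding criterion* there is no memory, and the walker is selected uniformly at random. Suppose that $n$ other walkers have its current cost, and that $n'$ other walkers have the cost of the candidate. The candidate is accepted with probability

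$$
\min\bigl(1,2^{\,n-n'}\bigr). \tag{5.1}
$$

This criterion is cost difference dependent. It is balanced and reversible, with

$$
W(y)=2^{-\#\{r<l\,:\,y_r=y_l\}}.
$$

The idea of penalizing frequent cost values comes from flat histogram sampling [18] and fitness uniform selection [9]. The next theorem shows that (5.1) approaches the bound of Theorem 4.1 without knowing the best $\phi$.

**Theorem 5.2** *Fix an instance with $K$ cost values and a target $B$. Let $\Lambda$ be the supremum of $\lambda(\phi)$ over all $\phi>0$. If $m\ge2K^2\log_2(64K^3/\Lambda)$, then the success rate $\lambda$ of the crowding criterion satisfies*

$$
\frac{\Lambda}{128K^3}\le\lambda\le\Lambda .
$$

**Proof** The upper bound is Theorem 4.1(i). For the lower bound, note that $\lambda>0$ by irreducibility. Let $\Phi$ attain the minimum in (2.6), and draw $x$ from the distribution proportional to $W\Phi^2$.

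For each $r$, let $\phi^r(a)=2^{-k}$, where $k$ is the number of walkers other than $r$ with cost $a$. Let $g_r$ be the function $j\mapsto\Phi(x^{r,j})$, scaled so that $\|g_r\|_{\phi^r}=1$. It vanishes on $B$. Given $x_{-r}$, the law of $x_r$ is $i\mapsto\phi^r_ig_r(i)^2$. Let $\mu_r(a)$ be the mass that this law gives to cost $a$. Conditioning on $x_{-r}$ gives

$$
\mathbb E\sum_rD_{\phi^r}(g_r)=m\lambda,\qquad \mathbb E\sum_r\frac1{\mu_r(y_r)}\le mK .
$$

We may therefore fix an $x$ for which the two sums are at most $2m\lambda$ and $2mK$, respectively.

Let $n_a$ be the number of walkers of cost $a$ in $x$. Put $\phi(a)=2^{-n_a}$ and $g=(g_1,\dots,g_m)$. Since $\phi\le\phi^r\le2\phi$,

$$
D_\phi(g)\le2m\lambda,\qquad \|g\|_\phi^2\le m. \tag{5.2}
$$

By the Cauchy–Schwarz inequality we also have

$$
\sum_{f(i)=a}\phi_i|g(i)|^2\ge\frac12\sum_{r:\,y_r=a}\mu_r(a)\ge\frac{n_a^2}{4mK}. \tag{5.3}
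$$

Some $n_a$ is at least $m/K$. So the interval $(m/(2K),m/K)$ contains at most $K-1$ of the numbers $n_a$. It therefore has an open subinterval of length $m/(2K^2)$ that contains none of them. Let $Y_0$ be the nonempty set of costs $a$ for which $n_a$ lies to the right of this subinterval.

Put $\theta=2^{-m/(2K^2)}$. For $a\in Y_0$ and $b\notin Y_0$ we have $\phi(a)\le\theta\phi(b)$. For $a\in Y_0$, the right side of (5.3) is at least $m/(16K^3)$.

Let $h=g$ on configurations with cost in $Y_0$, and $h=0$ elsewhere. If $f(i)\in Y_0$ and $f(j)\notin Y_0$, then

$$
\phi_i|g(i)|^2\le2\phi_i|g(i)-g(j)|^2+2\theta\phi_j|g(j)|^2 .
$$

Together with (5.2), this gives $D_\phi(h)\le4m\lambda+2m\theta$.

Now let $\psi>0$ be arbitrary, and put $\zeta=\max_{a\in Y_0}\psi(a)/\phi(a)$. The cost at which this maximum is attained shows that $\|h\|_\psi^2\ge\zeta m/(16K^3)$. If at least one of two costs lies in $Y_0$, the smaller of their $\phi$-values is taken in $Y_0$. Hence $D_\psi(h)\le\zeta D_\phi(h)$. All components of $h$ vanish on $B$, so

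$$
\lambda(\psi)\le\frac{D_\psi(h)}{\|h\|_\psi^2}\le64K^3\lambda+32K^3\theta .
$$

By the choice of $m$, the last term is at most $\Lambda/2$. Taking the supremum over $\psi$ completes the proof. □

**Corollary 5.1** *Suppose that some balanced criterion satisfying (R), (S) or (L) has finite search time $T$ for a given instance and target. Then the crowding criterion with $m\ge2K^2\log_2(2048K^3T)$ walkers has success rate at least $1/(4096K^3T)$.*

**Proof** Theorem 4.1(ii) gives $\Lambda\ge1/(32T)$. Now apply Theorem 5.2. □
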